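# Short Proofs for the Natural Gradient on the FIR Manifold and Its Stability Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Cichocki and Amari found the natural gradient on the manifold of nonsingular causal FIR filters, and gave stability conditions for an associated blind deconvolution algorithm. We prove both theorems directly from the definitions. First, the gradient formula is reduced to one line, which uses only a linear bijection of the space of filters. This is the standard argument for invariant metrics with the Lie theory removed. The stability conditions for the variational system, with independent centered outputs, are then read from one moment identity. Finally, the same identity shows that these conditions characterize local exponential stability of the averaged algorithm at a normalized, exactly separating FIR filter. This last result assumes a causal summable mixture, activation functions with continuous derivatives of polynomial growth, and matching source moments.

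**Keywords:** blind deconvolution, FIR manifold, natural gradient, invariant metric, learning algorithm, stability

## 1. Introduction

Blind deconvolution seeks to recover independent sources from convolutive mixtures when the channel is unknown. For instantaneous mixtures, Cardoso and Laheld [2] and Amari et al. [3, 4] developed the relative or natural gradient method, and Amari, Chen and Cichocki [5] determined its stability conditions. Forré [6, Section 7] gives a recent account of both topics.

For convolutive mixtures, Zhang, Cichocki and Amari [1] made the nonsingular FIR filters into a Lie group by truncating products. Their main result, Theorem 1, expresses the natural gradient for a right-invariant metric on this group. Their Theorem 2 gives stability conditions for a learning algorithm. Related stability analyses appear in [7, 8], and Douglas, Sawada and Makino [9] studied the bias that truncation can cause in natural gradient algorithms.

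The proof of Theorem 1 in [1], however, takes a detour. It vectorizes the filters, introduces the matrix of the metric and its inverse, and moves an anticausal adjoint filter across inner products. The adjoint is then absorbed by a change of variables. The passage from Theorem 2 to the algorithm relies on a nonholonomic variable, which is not a coordinate, and on an identity that truncation makes inexact.

In this paper we prove both theorems without these devices and without using any lemma of [1]. We also prove the passage to the averaged algorithm, under the assumptions of Section 6.2.

The ideas have clear precedents. On any Lie group with an invariant metric, the gradient is a translate of the gradient at the identity. See [10, Proposition B.1] for a recent proof, and [4, 6] for invertible matrices. Our proof of Theorem 1 is this argument reduced to linear algebra. It is simpler than any derivation we know that was written for FIR filters, but we do not claim an essential improvement on the general argument. In the stability analysis, the use of independence and the splitting into blocks of size one and two come from [5] and [1]. Our simplification is to handle all lags, including those discarded by truncation, with a single identity.

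## 2. Problem Formulation

All signals and coefficients are real. With $z^{-1}$ denoting the unit delay, the observations and outputs are

$$\mathbf x(k)=\mathbf H(z)\mathbf s(k),\qquad \mathbf y(k)=\mathbf W(z)\mathbf x(k). \tag{1}$$

The mixing filter $\mathbf H=\sum_{p\ge0}\mathbf H_pz^{-p}$ is causal, and the demixing filter $\mathbf W$ belongs to the vector space

$$\mathcal F(N)=\Big\{\sum_{p=0}^N\mathbf W_pz^{-p}:\ \mathbf W_p\in\mathbf R^{n\times n}\Big\}.$$

The source samples $s_i(k)$ are independent over all $i$ and $k$, and identically distributed in $k$. They have zero mean and finite positive variance. We call $\mathbf W$ *separating* if

$$\mathbf W(z)\mathbf H(z)=\boldsymbol\Pi\boldsymbol\Lambda\,\mathrm{diag}(z^{-d_1},\dots,z^{-d_n}), \tag{2}$$

where $\boldsymbol\Pi$ is a permutation matrix and $\boldsymbol\Lambda$ is a nonsingular diagonal matrix. Sections 3 and 4 do not use the signal model.

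## 3. Geometrical Structures of the FIR Manifold

In this section we recall the definitions of [1] and check the one fact about them that we need. The FIR manifold is the open set

$$\mathcal M(N)=\{\mathbf W\in\mathcal F(N):\det\mathbf W_0\ne0\},$$

so each of its tangent spaces is $\mathcal F(N)$.

### 3.1. Multiplication

Let $[\,\cdot\,]_N$ delete all lags greater than $N$, and put $\mathbf B*\mathbf C=[\mathbf B\mathbf C]_N$. This is multiplication modulo $z^{-(N+1)}$, so it is bilinear and associative. For $\mathbf W\in\mathcal M(N)$, the filter $\mathbf W^\dagger\in\mathcal F(N)$ is defined by

$$\mathbf W^\dagger_0=\mathbf W_0^{-1},\qquad \mathbf W^\dagger_p=-\sum_{q=1}^p\mathbf W^\dagger_{p-q}\mathbf W_q\mathbf W_0^{-1}\quad(1\le p\le N).$$

These equations say that $\mathbf W^\dagger*\mathbf W=\mathbf I$. Hence $(\mathbf P*\mathbf W^\dagger)*\mathbf W=\mathbf P$ for every $\mathbf P\in\mathcal F(N)$. Since the dimension is finite, $\mathbf X\mapsto\mathbf X*\mathbf W$ is a linear bijection of $\mathcal F(N)$, with inverse $\mathbf P\mapsto\mathbf P*\mathbf W^\dagger$.

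### 3.2. Riemannian Metric

Write $\langle\mathbf X,\mathbf Y\rangle=\sum_{p=0}^N\mathrm{tr}(\mathbf X_p\mathbf Y_p^T)$. The metric of [1] is $\langle\mathbf P,\mathbf Q\rangle_{\mathbf W}=\langle\mathbf P*\mathbf W^\dagger,\mathbf Q*\mathbf W^\dagger\rangle$. By the bijection above, this means

$$\langle\mathbf X*\mathbf W,\mathbf Y*\mathbf W\rangle_{\mathbf W}=\langle\mathbf X,\mathbf Y\rangle. \tag{3}$$

## 4. Natural Gradient

Let $l$ be a real function differentiable at $\mathbf W\in\mathcal M(N)$, with differential $dl$. Its natural gradient $\tilde\nabla l$ is the unique tangent vector such that

$$dl(\mathbf P)=\langle\tilde\nabla l,\mathbf P\rangle_{\mathbf W}\quad\text{for all }\mathbf P\in\mathcal F(N). \tag{4}$$

In coordinates, (4) says that $\tilde\nabla l$ is the inverse metric matrix applied to the ordinary gradient. By the Cauchy–Schwarz inequality, a nonzero $\tilde\nabla l$ is the direction of steepest ascent. Thus (4) agrees with both descriptions used in [1].

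The derivative $\partial l/\partial\mathbf X$ with respect to $d\mathbf X=d\mathbf W*\mathbf W^\dagger$ is, by definition, the filter $\mathbf D\in\mathcal F(N)$ satisfying $dl(d\mathbf W)=\langle\mathbf D,d\mathbf X\rangle$. This definition and (3) give, for every $\mathbf X\in\mathcal F(N)$,

$$dl(\mathbf X*\mathbf W)=\langle\mathbf D,\mathbf X\rangle=\langle\mathbf D*\mathbf W,\mathbf X*\mathbf W\rangle_{\mathbf W}. \tag{5}$$

Every tangent vector has the form $\mathbf X*\mathbf W$, so $\mathbf D*\mathbf W$ satisfies (4). This proves the main theorem of [1].

**Theorem 1.** *For all $n\ge1$ and $N\ge0$, and every function $l$ differentiable at $\mathbf W\in\mathcal M(N)$,*

$$\tilde\nabla l(\mathbf W)=\frac{\partial l}{\partial\mathbf X}*\mathbf W. \tag{6}$$

The adjoint filter is needed only to express the answer through ordinary derivatives. Comparing coefficients of $\mathbf X_p$ in the first equality of (5) gives

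$$\frac{\partial l}{\partial\mathbf X_p}=\sum_{q=0}^{N-p}\frac{\partial l}{\partial\mathbf W_{p+q}}\,\mathbf W_q^T .$$

This is the explicit form of [1, Eq. (29)], and substituting it into (6) yields [1, Eq. (26)].

## 5. Learning Algorithm

Let $\boldsymbol\varphi(\mathbf y)=(\varphi_1(y_1),\dots,\varphi_n(y_n))^T$ be the vector of activation functions, and let $\eta>0$. The algorithm of [1, Eq. (42)] is

$$\Delta\mathbf W_p=\eta\sum_{q=0}^p\big(\delta_{0q}\mathbf I-\boldsymbol\varphi(\mathbf y(k))\,\mathbf y^T(k-q)\big)\mathbf W_{p-q}.$$

As in [1], we study its average in continuous time,

$$\frac{d\mathbf W}{dt}=\eta\,\mathbf F(\mathbf W)*\mathbf W,\qquad \mathbf F_p(\mathbf W)=\delta_{0p}\mathbf I-E\big[\boldsymbol\varphi(\mathbf y(k))\,\mathbf y^T(k-p)\big],\quad 0\le p\le N. \tag{7}$$

We take this rule as given. Its derivation in [1] uses the identity $d\mathbf y=d\mathbf X(z)\mathbf y$ of [1, Eq. (31)], which omits lags beyond $N$. For example, let $n=N=1$, $\mathbf W=1+wz^{-1}$ and $d\mathbf W=z^{-1}$. Then $d\mathbf X=z^{-1}$ and $dy(k)=x(k-1)$, whereas $d\mathbf X(z)y(k)=x(k-1)+wx(k-2)$. Our proofs do not use this identity.

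## 6. Stability of the Learning Algorithm

In this section the outputs $y_i(k)$ are independent over all $i$ and $k$, identically distributed in $k$, and centered, as they are at a separating filter. We assume that the expectations

$$\sigma_i^2=E[y_i^2]>0,\qquad \kappa_i=E[\varphi_i'(y_i)],\qquad m_i=E[\varphi_i'(y_i)y_i^2]$$

exist and are finite. We also assume $N\ge1$ or $n\ge2$. In the remaining case of a single scalar gain, the proofs below give just the condition $m_1+1>0$.

### 6.1. The Variational System

With $\boldsymbol\varphi'=\mathrm{diag}(\varphi_i')$, the system [1, Eqs. (53), (54)] is

$$\frac{d\mathbf X_p}{dt}=-\eta\Big(E\big[\boldsymbol\varphi'(\mathbf y(k))\,\mathbf X_p\,\mathbf y(k-p)\mathbf y^T(k-p)\big]+\delta_{0p}\mathbf X_0^T\Big),\quad 0\le p\le N. \tag{8}$$

Of two distinct samples $y_a(k-q)$ and $y_j(k-p)$, at least one is not $y_i(k)$. That one is centered and independent of the other factors in the following product. Therefore, for all $p,q\ge0$,

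$$E\big[\varphi_i'(y_i(k))\,y_a(k-q)\,y_j(k-p)\big]=\delta_{aj}\delta_{qp}\,h_{p,ij}, \tag{9}$$

where $h_{0,ii}=m_i$, and $h_{p,ij}=\kappa_i\sigma_j^2$ in all other cases. Thus (8) reads $d\mathbf X/dt=-\eta\mathcal A\mathbf X$, with

$$(\mathcal A\mathbf X)_{p,ij}=h_{p,ij}X_{p,ij}+\delta_{0p}X_{0,ji}. \tag{10}$$

The operator $\mathcal A$ is symmetric, so (8) is asymptotically stable exactly when $\mathcal A$ is positive definite. By (10), $\mathcal A$ is the direct sum of the blocks

$$(m_i+1),\qquad (\kappa_i\sigma_j^2),\qquad \begin{pmatrix}\kappa_i\sigma_j^2&1\\1&\kappa_j\sigma_i^2\end{pmatrix}.$$

These act, respectively, on $X_{0,ii}$, on $X_{p,ij}$ with $p\ge1$, and on $(X_{0,ij},X_{0,ji})$ with $i<j$. Such blocks are positive definite exactly when their diagonal entries and determinants are positive. This proves the second theorem of [1].

**Theorem 2.** *Under the assumptions at the start of Section 6, the system (8) is asymptotically stable if and only if*

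$$m_i+1>0,\qquad \kappa_i>0,\qquad \kappa_i\kappa_j\sigma_i^2\sigma_j^2>1 \tag{11}$$

*for all $i$ and all $j\ne i$.*

### 6.2. The Averaged Algorithm

We now show that (8) is the exact linearization of (7). Let $\mathbf W^\circ\in\mathcal M(N)$ be separating, and let $\mathbf y$ denote its output. We make two assumptions.

**(A1)** The output is normalized: $E[\varphi_i(y_i)y_i]=1$ for every $i$.

**(A2)** The mixing filter satisfies $\sum_p\|\mathbf H_p\|<\infty$. Each $\varphi_i$ is continuously differentiable, and for some $r\ge0$ we have $|\varphi_i'(u)|\le C(1+|u|^r)$ and $E|s_i|^{r+2}<\infty$.

Assumption (A1) is the equilibrium condition of [1]. Assumption (A2) serves to justify operations on expectations, as checked in the Appendix. Independence and (A1) give

$$E[\varphi_i(y_i(k))\,y_a(k-q)]=\delta_{ai}\delta_{q0}, \tag{12}$$

so $\mathbf F(\mathbf W^\circ)=\mathbf 0$.

Use the affine coordinate $\mathbf X$ defined by $\mathbf W=(\mathbf I+\mathbf X)*\mathbf W^\circ$. Then (7) becomes

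$$\frac{d\mathbf X}{dt}=\eta\,\mathbf F(\mathbf W)*(\mathbf I+\mathbf X).$$

Since $\mathbf F$ vanishes at $\mathbf X=\mathbf 0$, the linear part of the right side is $\eta\,\delta\mathbf F$, where $\delta\mathbf F$ is the linear part of $\mathbf F$.

Let $\mathbf K$ be $\mathbf H$ multiplied on the right by the inverse of the right side of (2). Then $\mathbf x=\mathbf K\mathbf y$ and $\mathbf W^\circ\mathbf K=\mathbf I$. The filter $\mathbf K$ is summable and has only finitely many negative lags. Because $\mathbf W^\circ_0$ is nonsingular, the first nonzero coefficients of $\mathbf K$ and $\mathbf W^\circ\mathbf K$ occur at the same lag. Hence $\mathbf K$ is causal.

The change in the output is therefore exactly $\delta\mathbf y=\mathbf T\mathbf y$, where $\mathbf T=(\mathbf X*\mathbf W^\circ)\mathbf K$ is causal and summable, and

$$[\mathbf T]_N=[\mathbf X\mathbf W^\circ\mathbf K]_N=\mathbf X.$$

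Differentiating $\mathbf F$ and applying (9) and (12) term by term, we obtain, for $0\le p\le N$,

$$\begin{aligned}
-\delta F_{p,ij}&=E\big[\varphi_i'(y_i(k))\,\delta y_i(k)\,y_j(k-p)\big]+E\big[\varphi_i(y_i(k))\,\delta y_j(k-p)\big]\\
&=h_{p,ij}T_{p,ij}+\delta_{0p}T_{0,ji}\\
&=(\mathcal A\mathbf X)_{p,ij}.
\end{aligned}$$

The lags of $\mathbf T$ beyond $N$ have dropped out, and the linearization is (8).

An equilibrium of a continuously differentiable vector field is locally exponentially stable if and only if all eigenvalues of its Jacobian have negative real part [11, Chapter 4]. Together with Theorem 2, this gives the following result.

**Theorem 3.** *Let $N\ge1$ or $n\ge2$. In the model of Section 2, let $\mathbf W^\circ\in\mathcal M(N)$ be a separating filter, and assume (A1) and (A2). Then $\mathbf W^\circ$ is a locally exponentially stable equilibrium of the averaged algorithm (7) if and only if (11) holds.*

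## 7. Conclusion

The natural gradient formula of [1] follows from the single line (5), for every differentiable cost and every nonsingular FIR filter. The stability conditions follow from the moment identity (9), which also shows why truncation does not affect the linearization at an exactly separating filter. The stability results are local and concern the averaged dynamics. They do not address the stochastic recursion or filters that separate only approximately.

## Appendix: Operations on Expectations

Assume (A2). By Minkowski's inequality, $\mathbf x(k)\in L^{r+2}$. Put $R=1+\max_{0\le q\le2N}\|\mathbf x(k-q)\|$. For $\mathbf W$ in a bounded set and $p\le N$, the product $\varphi_i(y_i(k))y_j(k-p)$ and its first derivatives in $\mathbf W$ are continuous in $\mathbf W$. They are bounded by a constant multiple of the integrable variable $R^{r+2}$. By dominated convergence, $\mathbf F$ is continuously differentiable and may be differentiated under the expectation.

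At $\mathbf W^\circ$, the series $\delta\mathbf y(k)=\sum_{q\ge0}\mathbf T_q\mathbf y(k-q)$ converges in $L^{r+2}$. Both $\varphi_i'(y_i(k))y_j(k-p)$ and $\varphi_i(y_i(k))$ belong to the dual space $L^{(r+2)/(r+1)}$. Hölder's inequality therefore justifies the termwise expectations in Section 6.2, and shows that $\kappa_i$ and $m_i$ are finite.
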